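# On the Posterior Inconsistency of Dependent Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior of a dependent Dirichlet process used directly, without a kernel, as a model for predictor-dependent distributions on a Polish space. Each marginal is a Dirichlet process and is consistent on its own. We show that the joint model, with the usual Gaussian-copula sticks, can be inconsistent at non-atomic distributions. For the single-atoms process and any finite set of predictor values, we find the limit of the posterior. It is an explicit mixture of the true distributions at different predictor values, determined by a scheduling problem for the capacity of the correlation kernel. For two samples, we characterize when the general and the single-weights processes are consistent. We also show that inconsistency occurs with a continuous predictor, already in a normal linear regression.

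**Keywords:** Bayesian nonparametrics, Posterior consistency, Stick-breaking, Gaussian copula, Capacity

## 1 Introduction

This paper is concerned with the large-sample behavior of priors for families $\{G_x:x\in\mathcal X\}$ of probability measures on a Polish space $\Theta$, indexed by a predictor in a Polish space $\mathcal X$. The starting point is the Dirichlet process (DP) of Ferguson (1973). A DP with precision $\alpha$ and base measure $G^0$ can be written as
$$G=\sum_{i\ge1}\pi_i\delta_{\theta_i},\qquad \pi_i=V_i\prod_{j<i}(1-V_j),$$
with independent sticks $V_i\sim\mathrm{Beta}(1,\alpha)$ and atoms $\theta_i\sim G^0$ (Sethuraman, 1994). Although $G$ is discrete, its posterior is consistent at every true distribution, discrete or not (Ghosal and van der Vaart, 2017, Chapter 4).

The dependent Dirichlet process (DDP) of MacEachern (1999) replaces sticks and atoms by stochastic processes on $\mathcal X$, in such a way that each $G_x$ is still a DP. Quintana et al. (2022) give a review. The sticks are commonly obtained by transforming Gaussian processes (Barrientos et al., 2012; Arbel et al., 2016). Iturriaga et al. (2022) define the DDP and its single-atoms and single-weights variants on general Polish spaces. Their Theorem 4.7 places in the support, for the product of the strong topologies, every family that is absolutely continuous with respect to the base measures. They name consistency as a reason to want such a large support. However, their consistency results, like those of Pati et al. (2013), concern kernel mixtures.

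This leaves a basic question which, to our knowledge, has not been asked. *Does the DDP itself inherit the consistency of the DP at these families, and if not, what does its posterior converge to?* The model is not dominated, so Schwartz's theorem does not apply. It is also not conjugate in general.

The closest earlier results belong to the tradition of Diaconis and Freedman (1986). Many discrete priors for a single distribution are inconsistent at continuous distributions, because the posterior keeps mass on the base measure (James, 2008; Jang et al., 2010; De Blasi et al., 2013; Linero, 2026). Pruitt's example, as presented by Ghosh et al. (2006), shows that a bivariate DP can be inconsistent under censoring, and our single-weights result is a relative of it. Our main result is of a different kind. Every marginal prior is exactly a DP and the base measure is forgotten, but the posterior at one predictor value keeps a fixed share of the data observed at another.

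For instance, take two samples, in proportions $p_1<p_2$, from non-atomic $F_1$ and $F_2$. Let $\rho$ be the correlation of the Gaussian copula of the sticks. Then the single-atoms posterior for the smaller sample concentrates at $F_1$, and the posterior for the larger sample concentrates at
$$\Big(1-e^{-\frac{p_1}{(1+\rho)p_2}}\Big)F_1+e^{-\frac{p_1}{(1+\rho)p_2}}F_2. \tag{1}$$
With independent sticks and nearly equal samples, about 63% of the mass goes to the wrong distribution.

Sections 2 and 3 introduce the notation and the model. In Section 4.1 we find the limit of the single-atoms posterior for any number of predictor values and any nonsingular correlation matrix. In Section 4.2 we treat the other two processes in the two-sample problem. In Section 4.3 we consider a continuous predictor. We close with some remarks, and give all proofs in the Appendix.

## 2 Preliminaries

We write $Pf=\int f\,dP$ and $[n]=\{1,\dots,n\}$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

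Let $\Pi_n$ be the posterior, including all latent variables, given $n$ observations. We write $X_n\rightsquigarrow a$ if $\Pi_n(|X_n-a|>\varepsilon)\to0$ for all $\varepsilon>0$, almost surely (a.s.) under the true law of the data. We write $G_x\rightsquigarrow P$ if $G_xf\rightsquigarrow Pf$ for each bounded measurable $f$. This implies that, a.s., the posterior concentrates on weak neighborhoods of $P$.

Let $\Sigma$ be a nonsingular $k\times k$ correlation matrix and let $Q(z)=z^\top\Sigma^{-1}z$. The *capacity* of $S\subset[k]$ is
$$\operatorname{cap}(S)=\min\{Q(z):z\in\mathbb R^k,\ z_l\ge1\text{ for all }l\in S\}.$$
It is nondecreasing in $S$, vanishes on the empty set, and equals $1$ on singletons. Let $h^S$ be the unique minimizer, and call $\nu^S=\Sigma^{-1}h^S$ the *equilibrium measure* of $S$. By the Kuhn–Tucker conditions, $\nu^S\ge0$, and $\nu^S_l=0$ unless $l\in S$ and $h^S_l=1$. Consequently,
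$$Q(z)=\operatorname{cap}(S)+2\sum_l\nu^S_l(z_l-1)+Q(z-h^S),\qquad z\in\mathbb R^k. \tag{2}$$
The role of this quadratic program in Gaussian tail probabilities is well known (Hashorva and Hüsler, 2003; Adler et al., 2014).

## 3 Dependent Dirichlet processes with Gaussian sticks

We use the construction of sticks in Section 4.2 of Iturriaga et al. (2022), with the sign of the Gaussian process reversed.

**Definition 3.1.** Let $Z_1,Z_2,\dots$ be independent centered Gaussian processes on $\mathcal X$, with unit variances and correlation kernel $\sigma$. Given $\alpha_x>0$, set
$$V_{i,x}=1-\Phi(Z_{i,x})^{1/\alpha_x},\qquad \pi_{i,x}=V_{i,x}\prod_{j<i}(1-V_{j,x}),\qquad G_x=\sum_{i\ge1}\pi_{i,x}\delta_{\theta_{i,x}}.$$

1. In a *DDP*, the atoms are i.i.d. processes, independent of the sticks, with $\theta_{i,x}\sim G^0_x$.
2. In a *single-atoms DDP* ($\theta$DDP), moreover, $\theta_{i,x}=\theta_i\sim G^0$ does not depend on $x$.
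3. In a *single-weights DDP* ($w$DDP), the atoms are as in 1, and $V_{i,x}=V_i\sim\mathrm{Beta}(1,\alpha)$ does not depend on $x$.

All base measures are assumed non-atomic. Under the model, the responses $y_1,\dots,y_n$ are conditionally independent with $y_j\sim G_{x_j}$. In truth they are independent with $y_j\sim F_{x_j}$, where $F_x\ll G^0_x$. Absolute continuity ensures that all versions of the posterior agree a.s. under the true law.

The most favorable situation should be one in which every predictor value is observed many times.

**Definition 3.2.** A *replicated design* consists of points $a_1,\dots,a_k\in\mathcal X$ for which $\Sigma=(\sigma(a_l,a_j))$ is nonsingular, and sample sizes with $n_1+\dots+n_k=n$ and $n_l/n\to p_l>0$. Sample $l$ is observed at $a_l$, and consists of the first $n_l$ terms of an i.i.d. sequence from $F_{a_l}$. For the $w$DDP the condition on $\Sigma$ is omitted. In subscripts we write $l$ for $a_l$.

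By conditioning, this covers i.i.d. predictors with finite support. Note that the posterior of $G_l$ given sample $l$ *alone* is that of a DP, and so concentrates at $F_l$.

## 4 Posterior limits of dependent Dirichlet processes

### 4.1 Single atoms

The mechanism is as follows. The data have no ties, so each observation occupies its own stick. Read the sticks in order. While the samples in a set $S$ still have of order $n$ observations to place, a stick must be at most about $1/n$ at every point of $S$. This has prior probability about $n^{-\operatorname{cap}(S)}$. The posterior therefore exhausts the samples one at a time, in the cheapest order. Meanwhile, at a point $l$ that is waiting, each stick has mean about $\nu^S_l/n_l$. There are of order $n$ such sticks, so their total does not vanish.

For an ordering $\tau=(\tau_1,\dots,\tau_k)$ of $[k]$, let
$$S_r=\{\tau_r,\dots,\tau_k\},\qquad J(\tau)=\sum_{r=1}^kp_{\tau_r}\operatorname{cap}(S_r),$$
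and $S_{k+1}=\emptyset$. We call $\tau$ *optimal* if it minimizes $J$. The following lemma is proved in Appendix A.2.1.

**Lemma 4.1.** *Let $\tau$ be optimal. For every $r$ we have $h^{S_r}_{\tau_r}=1$ and $\operatorname{cap}(S_r)>\operatorname{cap}(S_{r+1})$. If $r<k$, then $\nu^{S_r}_l>0$ for some $l\in S_{r+1}$. The optimal ordering is unique for all $(p_1,\dots,p_k)$ outside finitely many hyperplanes through the origin.*

To each ordering $\tau$ we attach distributions $F^\tau_1,\dots,F^\tau_k$. Relabel the samples so that $\tau=(1,\dots,k)$, and define, for $r\le l$,
$$b_{l,r}=\exp\Big(-\frac1{p_l}\sum_{j<r}p_j\,\nu^{S_j}_l\Big),\qquad F^\tau_l=\sum_{r<l}(b_{l,r}-b_{l,r+1})F_r+b_{l,l}F_l. \tag{3}$$
Our main result identifies these mixtures as the limit. Its proof is in Appendix A.2.2.

**Theorem 4.1.** *Consider a $\theta$DDP and a replicated design.*

1. *If the optimal ordering $\tau$ is unique, then $G_l\rightsquigarrow F^\tau_l$ for every $l\in[k]$.*
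2. *In general, there is an optimal ordering $\hat\tau_n$, depending on the latent variables, such that $G_lf-F^{\hat\tau_n}_lf\rightsquigarrow0$ for every $l$ and every bounded measurable $f$.*
3. *If $k\ge2$ and no $F_l$ is a convex combination of the others, then the posterior probability of some weak neighborhood of $(F_1,\dots,F_k)$ tends to zero a.s.*

The limit depends on neither the precisions nor the base measure, and no choice of $\Sigma$ restores consistency. We give three examples.

For $k=2$ and correlation $\rho$, we have $h^{\{1,2\}}=(1,1)$ and $\nu^{\{1,2\}}=(\kappa,\kappa)$, where $\kappa=1/(1+\rho)>1/2$. The smaller sample comes first, and (3) becomes (1).

For independent sticks, $\operatorname{cap}(S)=|S|$ and the samples are ordered by increasing size. If $p_1<\dots<p_k$, the limit of $G_k$ gives weight $e^{-(1-p_k)/p_k}$ to $F_k$. With nearly equal samples this is about $e^{-(k-1)}$.

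For three equally spaced points and a squared exponential kernel, $\Sigma_{12}=\Sigma_{23}=\rho$ and $\Sigma_{13}=\rho^4$. If $2\rho\ge1+\rho^4$, then $\nu^{\{1,2,3\}}=(1,0,1)/(1+\rho^4)$. If also $p_1<p_2<p_3$, the optimal ordering is $(1,2,3)$. The first sample then contaminates the far end point and has no effect on its neighbor.

### 4.2 Predictor-dependent atoms

It is natural to ask whether the problem disappears when the atoms vary with $x$. We answer this for two samples with $p_1\le p_2$. Suppose that $(\theta_{i,1},\theta_{i,2})$ has a positive continuous density $g$ with respect to $G^0_1\otimes G^0_2$. Let $H_{y'}(dy)=g(y,y')G^0_1(dy)$ be the law of the first coordinate given the second.

We call $(F_1,F_2)$ *admissible* if $F_l\ll G_l^0$ and $|\log g(y,y')|\le e_1(y)+e_2(y')$ on the product of their supports, for some $F_l$-integrable functions $e_l\ge0$. The bound holds for compactly supported pairs. For bivariate normal atoms it holds whenever $F_1$ and $F_2$ have second moments.

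Two observations from different samples may now share a stick. Let $\mathcal M$ be the latent set of observations in the second sample that do so. Let $P^+$ and $P^-$ be the empirical measures of $\mathcal M$ and of the rest of that sample, defined arbitrarily if the set is empty. The next theorem is proved in Appendix A.2.3.

**Theorem 4.2.** *Let $(F_1,F_2)$ be admissible, let $q=p_1/p_2$, and let $f$ be bounded and measurable. For both processes below, $|\mathcal M|/n\rightsquigarrow p_1$.*

1. *For the DDP, $G_1\rightsquigarrow F_1$ and*
$$G_2f-\gamma P^+f-(1-\gamma)P^-f\rightsquigarrow0,\qquad \gamma=1-(1-q)^{1+\kappa}.$$
*The posterior is weakly consistent at every admissible pair if and only if $p_1=p_2$ or $\theta_{i,1}$ and $\theta_{i,2}$ are independent.*

2. *For the $w$DDP, $G_2f-p_2F_2f-p_1P^+f\rightsquigarrow0$ and*
$$G_1f-2p_1F_1f-(p_2-p_1)\int H_{y'}f\,P^-(dy')\rightsquigarrow0.$$
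*The posterior is weakly consistent at every admissible pair if and only if $p_1=p_2$.*

The three processes thus fail in different ways. The $\theta$DDP mixes the samples, the DDP reweights the larger sample, and the $w$DDP fills out the smaller sample with draws from the prior conditional law.

### 4.3 Continuous predictors

Inconsistency does not require replicates. For a $\theta$DDP and any design, Lemma A.1 shows that the posterior mean is a linear smoother,
$$\mathbb E(G_x\mid\text{data})=W_0(x)G^0+\sum_{j=1}^nW_j(x)\delta_{y_j},$$
whose weights are nonnegative, sum to one, and depend on the data only through the predictors. For Ornstein–Uhlenbeck sticks, its bandwidth does not shrink. We prove this in Appendix A.3.

**Theorem 4.3.** *Consider a $\theta$DDP on $\mathcal X=[0,1]$ with constant $\alpha$ and $\sigma(x,x')=e^{-\lambda|x-x'|}$, $\lambda>0$. Let the predictors be i.i.d. with a bounded density $p$. There is $c>0$ such that, a.s.,*
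$$\liminf_{n\to\infty}\int_0^1\sum_{j=1}^nW_j(x)(x-x_j)^2\,p(x)\,dx\ge c. \tag{4}$$
*In particular, if $G^0=N(0,\eta_0^2)$ and $F_x=N(x,\eta^2)$ with $0<\eta\le\eta_0$, then the posterior of the joint law $p(x)\,dx\,G_x(dy)$ is not weakly consistent.*

This is the notion of consistency that Iturriaga et al. (2022, Section 6.4) study for kernel mixtures of the $\theta$DDP.

## 5 Concluding remarks

We have shown that Dirichlet marginals and a large support do not carry the consistency of the DP over to the DDP. For the single-atoms process on a replicated design, the posterior limit is governed by the joint behavior of the sticks near zero, through the capacity and the equilibrium measure.

Our results concern non-atomic distributions and models without a kernel, so they do not conflict with consistency theorems for mixtures. We have not identified the limit in Theorem 4.3. We have also not treated smooth correlation kernels with continuous predictors, non-Gaussian sticks, or predictor-dependent atoms with more than two samples.

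## Appendix A. Proof of the main results

### A.1 The posterior distribution

Introduce labels $L_j$, independent given the sticks, with $L_j=i$ having probability $\pi_{i,x_j}$, and write $y_j=\theta_{L_j,x_j}$. A stick is *occupied* if its index is a label, and *empty* otherwise. Grouping the observations by label, in increasing order of the labels, gives an ordered partition $(B_1,\dots,B_N)$ of $[n]$. Let $R_i=B_i\cup\dots\cup B_N$.

For a generic stick $V$ with Gaussian process $Z$, and for $B\subset R\subset[n]$, put
$$w_{B,R}=\prod_{j\in B}V_{x_j}\prod_{j\in R\setminus B}(1-V_{x_j}).$$
Let $\mathbb P_{B,R}$ be the law of the stick *tilted* by $w_{B,R}$, that is, the law with density proportional to $w_{B,R}$ with respect to the prior. The product formula below is a predictor-dependent form of the one for regenerative compositions (Gnedin and Pitman, 2005).

**Lemma A.1.**

1. *The prior probability of $(B_1,\dots,B_N)$ is $\prod_i\mathbb Ew_{B_i,R_i}/(1-\mathbb Ew_{\emptyset,R_i})$.*
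2. *Given the ordered partition, under both the prior and the posterior, the $i$th occupied stick has law $\mathbb P_{B_i,R_i}$. It is immediately preceded by a geometric number of empty sticks, with mean $\mathbb Ew_{\emptyset,R_i}/(1-\mathbb Ew_{\emptyset,R_i})$, each of law $\mathbb P_{\emptyset,R_i}$. These sticks and numbers are independent.*
3. *For the $\theta$DDP, the posterior of the ordered partition is its prior conditioned on all blocks being singletons. The unoccupied atoms remain i.i.d. from $G^0$.*
4. *In Section 4.2, the posterior of the ordered partition is its prior restricted to partitions with at most one observation from each sample in each block, and reweighted by the product of $g$ over the two-element blocks.*

*Proof.* Given the sticks, the labels have probability $\prod_j\pi_{L_j,x_j}$. This factorizes over sticks. The $i$th occupied stick contributes $w_{B_i,R_i}$, and each empty stick in the gap before it contributes $w_{\emptyset,R_i}$. Integrating and summing over the gap lengths gives 1, and 2 for the prior. Given sticks and labels, the law of the data depends only on the partition, so 2 also holds for the posterior.

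For the partitions in 3 and 4, the data have density $1$, respectively $\prod g$, with respect to $\bigotimes_jG^0_{x_j}$. Every other partition forces a tie, which is a null event for that product measure. Bayes' formula gives 3 and 4. ∎

Write $V_x=v(Z_x)$, where $v=1-e^{-\xi}$ and $\xi(z)=-\alpha^{-1}\log\Phi(z)$ with $\alpha=\alpha_x$. Both functions are decreasing. By Mills' ratio, as $z\to+\infty$,
$$v(z)\sim\xi(z)\sim\frac{\varphi(z)}{\alpha z},\qquad -\xi'(z)\sim z\,\xi(z),\qquad -\frac{v'(z)}{v(z)}\sim z. \tag{5}$$
On the whole line $|\xi'|\le C(1+|z|)v$. Since $v\le\min(1,\xi)$, it follows that
$$\max\Big(|\xi'|,\ \frac{|\xi'|}{v},\ \frac{|\xi'|}{\xi},\ \frac{|v'|}{v}\Big)\le C(1+|z|),\qquad \xi\le C(1+z^2). \tag{6}$$
These bounds justify the integrations by parts below. Throughout, $u=\sqrt{2\log n}$.

### A.2 Replicated designs

We first prove two auxiliary results. Consider ordered partitions with at most one observation from each sample in each block. Let $T_i\subset[k]$ be the set of samples represented in $B_i$, which we call the *type* of step $i$. Let $m^i_l$ be the number of observations of sample $l$ in $R_i$, with $m^i=0$ for $i>N$. We call $(T_1,\dots,T_N)$ the *path*.

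For a generic stick write $V_l$ for its value at $a_l$, and $\xi_l=-\log(1-V_l)$. For $m\in\{0,\dots,n\}^k$ and $T\subset\{l:m_l>0\}$, define
$$w_{T,m}=\prod_{l\in T}m_lV_l\ \prod_{l=1}^k(1-V_l)^{m_l-1_T(l)},\qquad A(T,m)=\mathbb Ew_{T,m}.$$
As a product of binomial probabilities, $w_{T,m}\le1$. Let $\mathbb P_{T,m}$ and $\mathbb E_{T,m}$ refer to the tilted law. By Lemma A.1, a path has prior probability
$$\prod_{i=1}^N\frac{A(T_i,m^i)}{1-A(\emptyset,m^i)},\qquad\text{where}\quad A(\emptyset,m)\le\min_l\frac{\alpha_l}{\alpha_l+m_l}. \tag{7}$$

**Lemma A.2.** *Fix a nonempty $S\subset[k]$ and $\delta>0$. The bounds in 1 and 2 hold uniformly in $(T,m)$ as $n\to\infty$.*

1. *If $m$ vanishes outside $S$ and $h^S_l=1$ for all $l\in T$, then $A(T,m)\ge n^{-\operatorname{cap}(S)-o(1)}\prod_{l\in T}(m_l/n)$.*
2. *If $m_l\ge\delta n$ for all $l\in S$, then $A(T,m)\le n^{-\operatorname{cap}(S)+o(1)}$. Moreover, for $l\in S$,*
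$$\mathbb E_{T,m}\xi_l\le C/n,\qquad \mathbb E_{T,m}\xi_l^2\le C(\log n)^2/n^2.$$
3. *If $A(T,m)=n^{-\operatorname{cap}(S)+o(1)}$ along a sequence of pairs as in 2, then for $l\in S$,*
$$m_l\,\mathbb E_{T,m}\xi_l=\nu^S_l+h^S_l\,1_T(l)+o(1).$$

*Proof.* The cube $uh^S+[0,1]^k$ has probability $n^{-\operatorname{cap}(S)+o(1)}$ under $N(0,\Sigma)$. On it, (5) gives $V_l=o(1/n)$ for $l\in S$, and $V_l\ge n^{-1-o(1)}$ when $h^S_l=1$. This proves 1. The same argument with $(1,\dots,1)$ in place of $h^S$ gives $A(T,m)\ge n^{-C}$ for all $(T,m)$.

Now assume $m_l\ge\delta n$ on $S$, and let
$$\mathcal E=\Big\{\max_l|Z_l|\le Ku,\ \ \xi_l\le K\tfrac{\log n}{n}\text{ for all }l\in S\Big\}.$$
The first condition fails with prior probability at most $2kn^{-K^2}$. If the second fails, then $w_{T,m}\le n^{1-K\delta/2}$. Using $A(T,m)\ge n^{-C}$ and the Cauchy–Schwarz inequality, we can fix $K$ so that
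$$\mathbb E_{T,m}\big[(1+|Z|)^4;\mathcal E^c\big]\le n^{-3}.$$
By (6), $\mathcal E^c$ is then negligible in all the expectations below. The bound on the second moment follows at once.

On $\mathcal E$ we have $Z_l\ge(1-o(1))u$ for $l\in S$, so (2) gives
$$Q(Z/u)\ge\operatorname{cap}(S)-o(1)+Q(Z/u-h^S).$$
Under the prior, $Q(Z)$ is $\chi^2_k$. Hence, for each $\varepsilon\ge0$,
$$\mathbb P\big(\mathcal E,\ Q(Z/u-h^S)\ge\varepsilon\big)\le n^{-\operatorname{cap}(S)-\varepsilon+o(1)}. \tag{8}$$
Since $A(T,m)\le2\,\mathbb P(\mathcal E)$, the case $\varepsilon=0$ gives the upper bound on $A$.

The derivative of $e^{-Q/2}w_{T,m}$ with respect to $z_l$ integrates to zero. With $\alpha=\alpha_l$, this reads
$$(m_l-1_T(l))\,\mathbb E_{T,m}[-\xi'(Z_l)]=\mathbb E_{T,m}\Big[(\Sigma^{-1}Z)_l-1_T(l)\frac{v'(Z_l)}{v(Z_l)}\Big].$$
Let $l\in S$. On $\mathcal E$ we have $-v'(Z_l)/v(Z_l)=Z_l+o(u)$ and
$$-\xi'(Z_l)=(1+o(1))\,u\,\xi_l+O(1/n).$$
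For $Z_l\le u$ the last estimate follows from (5). For $Z_l>u$, both $-\xi'(Z_l)$ and $u\xi_l$ are $O(\varphi(u))=O(1/n)$. Dividing by $u$, we obtain
$$(1+o(1))\,m_l\,\mathbb E_{T,m}\xi_l=\mathbb E_{T,m}\big[(\Sigma^{-1}Z)_l+1_T(l)Z_l\big]/u+o(1). \tag{9}$$
The right-hand side is bounded, which completes 2.

Under the hypothesis of 3, dividing (8) by $A(T,m)$ shows that $Z/u\to h^S$ in $\mathbb P_{T,m}$-probability. It also converges in mean, because it is bounded on $\mathcal E$. Now (9) gives 3. ∎

Define the *cost* of a path as
$$-\frac1{n\log n}\sum_{i=1}^N\log A(T_i,m^i).$$
By (7), its prior probability is $\exp(-\text{cost}\cdot n\log n+O(n))$.

The *rescaled path* is $t\mapsto m^{\lfloor tn\rfloor+1}/n$ on $[0,1]$. Every sequence of rescaled paths has a subsequence that converges uniformly. The coordinates of the limit $\mu$ are nonincreasing and $1$-Lipschitz, with $\mu_l(0)=p_l$ and $\mu_l(1)=0$. Let $t_l$ be the first zero of $\mu_l$, let $S(t)=\{l:\mu_l(t)>0\}$, and put
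$$I(\mu)=\int_0^1\operatorname{cap}(S(t))\,dt,\qquad \Lambda_l(t)=\int_0^t\frac{\nu_l^{S(s)}-h_l^{S(s)}\mu_l'(s)}{\mu_l(s)}\,ds\quad(t<t_l).$$
Let $\tilde\pi_{i,l}$ be the weight of the $i$th occupied stick in $G_l$, with $\tilde\pi_{i,l}=0$ for $i>N$.

**Lemma A.3.** *Suppose a sequence of rescaled paths converges to $\mu$. Then the lower limit of their costs is at least $I(\mu)$. If the costs converge to $I(\mu)$, the following limits hold in probability, conditionally on the path.*

1. *For $t<t_l$, $\sum_{i\le tn}\tilde\pi_{i,l}\to1-e^{-\Lambda_l(t)}$.*
2. *$\sum_{i\le t_ln}\tilde\pi_{i,l}\to1$ and $\sum_i\tilde\pi_{i,l}^2\to0$. Also, $\sum_{i\in D_n}\tilde\pi_{i,l}\to0$ for any sets $D_n$ of $o(n)$ steps determined by the path.*

*Proof.* Write $i(s)=\lfloor sn\rfloor+1$. Let $c_n(s)=-\log A(T_{i(s)},m^{i(s)})/\log n$ if $i(s)\le N$, and $c_n(s)=0$ otherwise. Then $c_n\ge0$ and the cost is $\int_0^1c_n$. By Lemma A.2(2), $\liminf c_n(s)\ge\operatorname{cap}(S(s))$. Fatou's lemma gives the first claim.

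If the costs converge to $I(\mu)$, then $c_n\to\operatorname{cap}(S(\cdot))$ in $L^1$, because the negative part of the difference tends to zero boundedly. It suffices to prove 1 and 2 along subsequences on which this convergence holds almost everywhere.

Fix $t<t_l$, and let $\xi_{i,l}$ be the value of $\xi_l$ for the $i$th occupied stick. By Lemma A.2(3), for almost every $s<t$,
$$m_l^{i(s)}\,\mathbb E\xi_{i(s),l}-\nu_l^{S(s)}-h_l^{S(s)}1\{l\in T_{i(s)}\}\to0.$$
The convergence is bounded, by Lemma A.2(2) with $S=\{l\}$. The indicators converge weakly in $L^2$ to $-\mu_l'$, since their integrals over $[0,s]$ converge to $p_l-\mu_l(s)$. Hence $\sum_{i\le tn}\mathbb E\xi_{i,l}\to\Lambda_l(t)$. By independence, the variance of $\sum_{i\le tn}\xi_{i,l}$ is $O((\log n)^2/n)$.

By (7), the expected number of empty sticks before step $tn$ is $O(1)$. Each has $\mathbb E\xi_l=O(1/n)$, so they are negligible. The mass of $G_l$ left after step $tn$ is the exponential of minus the sum of $\xi_l$ over all sticks so far. This proves 1.

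Since $h_l^{S(s)}\ge1$ for $s<t_l$, we have $e^{-\Lambda_l(t)}\le\mu_l(t)/p_l$. Thus the steps after $tn$ carry arbitrarily little mass when $t$ is close to $t_l$. For $i\le tn$, use $\tilde\pi_{i,l}\le\xi_{i,l}$ and the moment bounds of Lemma A.2(2). This proves 2. ∎

We will also use an elementary fact. Let $f_1,\dots,f_d\in[-1,1]$ have average $\bar f$, let $\omega_i\ge0$, and let $\varsigma$ be a uniform random permutation of $[d]$. The variables $f_{\varsigma(i)}$ are nonpositively correlated, so
$$\mathbb E\Big(\sum_i\omega_i(f_{\varsigma(i)}-\bar f)\Big)^2\le\sum_i\omega_i^2. \tag{10}$$

#### A.2.1 Proof of Lemma 4.1

Let $S$ be nonempty and let $E$ be the support of $\nu^S$. By (2), $\operatorname{cap}(S')=\operatorname{cap}(S)$ whenever $E\subset S'\subset S$. If $l\in E$, then $\operatorname{cap}(S\setminus\{l\})<\operatorname{cap}(S)$. Indeed, otherwise $h^S$ would also be the minimizer for $S\setminus\{l\}$, which would force $\nu^S_l=0$.

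Take $S=S_r$ and suppose that $\tau_r\notin E$. Let $\tau_j$, with $j>r$, be the first element of $E$ in the ordering, and move it to position $r$. Its own term in $J$ is unchanged, since $E\subset S_j\subset S_r$. No other term increases, and the term of $\tau_r$ decreases strictly. This contradicts optimality. Hence $\tau_r\in E$, which gives the first two claims.

If $E=\{\tau_r\}$, then $h^S$ is column $\tau_r$ of $\Sigma$, whose other entries are smaller than $1$. This is possible only if $r=k$, which gives the third claim.

Finally, $J(\tau)=\sum_lp_lc_l(\tau)$, where $c_{\tau_r}(\tau)=\operatorname{cap}(S_r)$. An optimal ordering is recovered from the vector $c(\tau)$ by sorting its entries. Two distinct optimal orderings therefore make $p$ orthogonal to one of finitely many nonzero vectors $c(\tau)-c(\tau')$. ∎

#### A.2.2 Proof of Theorem 4.1

All types are singletons, so there are at most $k^n$ paths. Let $J^*=\min J$. For an optimal $\tau$, consider the path that exhausts sample $\tau_1$, then $\tau_2$, and so on, and let $\mu^\tau$ be its rescaled limit. By Lemma 4.1, Lemma A.2(1) applies to each of its steps. The product of the factors $m_l/n$ along the path is $\prod_ln_l!/n^{n_l}\ge e^{-Cn}$. Its cost is therefore at most $J^*+o(1)$.

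It follows that, for some $\varepsilon_n\to0$, the paths of cost at most $J^*+\varepsilon_n$ have posterior probability tending to one. We call these paths *good*.

Take a sequence of good paths whose rescalings converge to some $\mu$. Then $\sum_l\mu_l(t)=1-t$. Choose $\tau$ with $t_{\tau_1}\le\dots\le t_{\tau_k}$, and let $P_r=p_{\tau_1}+\dots+p_{\tau_r}$, with $P_0=0$. The first $r$ samples are exhausted at time $t_{\tau_r}$, so $t_{\tau_r}\ge P_r$. By Lemma A.3 and summation by parts,
$$J^*\ge I(\mu)=\sum_rt_{\tau_r}\big(\operatorname{cap}(S_r)-\operatorname{cap}(S_{r+1})\big)\ge\sum_rP_r\big(\operatorname{cap}(S_r)-\operatorname{cap}(S_{r+1})\big)=J(\tau).$$
Thus equality holds throughout, $\tau$ is optimal, and the costs converge to $I(\mu)$. The differences of capacities are positive by Lemma 4.1, so $t_{\tau_r}=P_r$ for all $r$. This forces $\mu=\mu^\tau$.

Relabel so that $\tau=(1,\dots,k)$. The set of steps of type $\{r\}$ differs from $(P_{r-1}n,P_rn]$ by $o(n)$ steps. On $[0,P_{l-1}]$ we have $\mu_l=p_l$, so $e^{-\Lambda_l(P_{r-1})}=b_{l,r}$ for $r\le l$. By Lemma A.3, the mass that $G_l$ gives to the steps of type $\{r\}$ tends to $b_{l,r}-b_{l,r+1}$ for $r<l$, and to $b_{l,l}$ for $r=l$. These limits sum to one.

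Given the path and the sticks, sample $r$ is assigned to the steps of type $\{r\}$ by a uniform permutation. By (10) and Lemma A.3(2), we may replace the values of $f$ on sample $r$ by their average, with an error in $G_lf$ that vanishes in probability. The average tends a.s. to $F_rf$. Hence $G_lf\to F^\tau_lf$ in probability, conditionally on the path.

Let $\hat\tau_n$ be an optimal ordering whose $\mu^\tau$ is closest to the rescaled path in the uniform norm. Every sequence of good paths has a subsequence of the kind just considered, and along it $\hat\tau_n=\tau$ eventually. So the conditional probability that $|G_lf-F_l^{\hat\tau_n}f|>\varepsilon$ tends to zero uniformly over good paths. This proves 1 and 2.

For 3, let $\tau$ be optimal. By Lemma 4.1, $b_{l,l}<1$ for some $l$. Then $F^\tau_l=F_l$ would make $F_l$ a convex combination of the other distributions. Thus the truth differs from each of the finitely many possible limits, and 3 follows from 2. ∎

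#### A.2.3 Proof of Theorem 4.2

By admissibility and the strong law, the factor $\prod g$ in Lemma A.1(4) is a.s. $e^{O(n)}$, uniformly over partitions.

*The limit for the DDP.* There are $e^{O(n)}$ paths. Consider the one that makes $\min(n_1,n_2)$ steps of type $\{1,2\}$ and then exhausts the remaining sample. By Lemma A.2(1), its cost is at most $(2\kappa-1)p_1+p_2+o(1)$. As before, the posterior concentrates on paths satisfying a bound of this form.

Any limit $\mu$ of such paths has $t_l\ge p_l$ and
$$I(\mu)=(2\kappa-1)\min(t_1,t_2)+\max(t_1,t_2).$$
Since $2\kappa>1$, Lemma A.3 forces $t_l=p_l$, and the costs converge to $I(\mu)$. Hence $\mu_l(t)=(p_l-t)^+$. Up to $o(n)$ exceptions, the path consists of $p_1n$ steps of type $\{1,2\}$ followed by steps of type $\{2\}$. In particular, $|\mathcal M|/n\rightsquigarrow p_1$.

If $q<1$, then
$$\Lambda_2(p_1)=\int_0^{p_1}\frac{\kappa+1}{p_2-s}\,ds=-\log(1-\gamma).$$
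By Lemma A.3, the steps of type $\{1,2\}$ receive limiting mass $1$ from $G_1$ and $\gamma$ from $G_2$. The rest of $G_2$ goes to the steps of type $\{2\}$. For $q=1$ the same holds with $\gamma=1$, by Lemma A.3(2). Given the path, the sticks and the unordered partition, the blocks of each type are assigned uniformly to the steps of that type. The stated limits follow from (10) and the subsequence argument of Appendix A.2.2.

*The criterion for the DDP.* If $p_1=p_2$, then $\gamma=1$ and $\mathcal M$ contains all but a vanishing fraction of the second sample. If the coordinates of the atoms are independent, then $\mathcal M$ is a uniform subset given its size. In both cases $G_2\rightsquigarrow F_2$.

Suppose that $q<1$ and the coordinates are dependent. Then there are points $y$ in the support of $G_1^0$ and $y',y''$ in the support of $G_2^0$ with $g(y,y')>g(y,y'')$. Near these points choose compact sets $K,K',K''$ of positive base measure such that, for some $\beta>1$,
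$$\inf_{K\times K'}g\ge\beta\sup_{K\times K''}g.$$
Take $F_1=G_1^0(\cdot\mid K)$ and $F_2=\frac12G^0_2(\cdot\mid K')+\frac12G_2^0(\cdot\mid K'')$.

Let $j'$ and $j''$ be observations of the second sample lying in $K'$ and $K''$. Exchanging them preserves the prior probability of an ordered partition. Therefore
$$\Pi_n(j'\in\mathcal M,\ j''\notin\mathcal M)\ge\beta\,\Pi_n(j'\notin\mathcal M,\ j''\in\mathcal M).$$
Let $U'$ and $U''$ be the fractions of such observations $j'$ and $j''$ that belong to $\mathcal M$. Averaging over pairs gives, for posterior expectations,
$$\mathbb E\,U'(1-U'')\ge\beta\,\mathbb E\,U''(1-U'). \tag{11}$$
We know that $(U'+U'')/2\rightsquigarrow q$. For a bounded continuous $f$ equal to $1$ on $K'$ and to $0$ on $K''$,
$$G_2f-\frac{\gamma U'}{2q}-\frac{(1-\gamma)(1-U')}{2(1-q)}\rightsquigarrow0.$$
Since $\gamma>q$, the sum of the two fractions is a strictly increasing affine function of $U'$, equal to $F_2f=1/2$ at $U'=q$. Consistency would thus give $U'\rightsquigarrow q$ and $U''\rightsquigarrow q$, contradicting (11).

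*The $w$DDP.* Here $G_1$ and $G_2$ are the marginals of a DP on $\Theta^2$. By Ewens' formula, an unordered partition with $d$ pairs and $n-2d$ singletons has prior probability proportional to $\alpha^{-d}$. The number of permitted partitions with $d$ pairs is
$$\binom{n_1}{d}\binom{n_2}{d}\,d!=\exp(d\log n+O(n)),\qquad 0\le d\le\min(n_1,n_2).$$
Hence $|\mathcal M|/n\rightsquigarrow p_1$.

Condition on the partition and on both coordinates of the atom $\theta_B$ of each block $B$. Conjugacy of the DP gives
$$G_lf-\frac1n\sum_B|B|\,f(\theta_{B,l})\rightsquigarrow0.$$
Singletons from the first sample contribute a vanishing fraction of this sum. For singletons $y'$ from the second sample, the unobserved first coordinates are independent with laws $H_{y'}$. Chebyshev's inequality gives the stated limits, and consistency follows when $p_1=p_2$.

If $p_1<p_2$, take a compact $K$ with $0<G_1^0(K)<1$. Let $F_1=G^0_1(\cdot\mid K)$, let $F_2\ll G_2^0$ have compact support, and let $f=\min(1,\operatorname{dist}(\cdot,K))$. The function $y'\mapsto H_{y'}f$ is positive and, by Fatou's lemma, lower semicontinuous. It is thus bounded away from zero on the support of $F_2$. So $G_1f$ stays away from $F_1f=0$. ∎

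### A.3 Continuous predictors

#### A.3.1 Proof of Theorem 4.3

We show that, whatever the order of the observations, the first $\varepsilon n$ of them each receive weight at least $c/n$ on a large set of predictor values. The comparison in Step 4 is in the spirit of arguments for entropic repulsion (Bolthausen et al., 1995).

Let $M=\lceil\sqrt n\rceil$, and divide $[0,1)$ into cells $C_s=[s/M,(s+1)/M)$. By Bernstein's inequality and the Borel–Cantelli lemma, a.s. for large $n$ the number of predictors in every cell is within $n^{1/3}$ of its mean. We fix such a sequence of predictors. All cell counts are then at most $m^*=\lceil(1+\sup p)M\rceil$.

Extend $Z$ to a stationary process on $\mathbb R$. For integers $s$, write $Z_s$ and $V_s$ for the values at $s/M$. We use three kinds of tilted laws:

- the laws $\mathbb P_{B,R}$ with $|B|\le1$;
- their *rounded* versions $\bar{\mathbb P}_{B,R}$, in which each $x_j$ is moved to the left end of its cell. The tilt is $\prod_s(1-V_s)^{m_s}$ with $m_s\le m^*$, times one factor $V_{s'}$ if $B\ne\emptyset$;
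- the law $\mathbb P_*$ with tilt $\prod_{|s|\le LM}(1-V_s)^{m_s}$, where all $m_s=m^*$ and the integer $L\ge2$ is chosen below.

All estimates are uniform in $B$, $R$ and $x$. We call a quantity *negligible* if it is $O(n^{-a})$ for every $a$.

*Step 1: crude bounds.* If $h$ belongs to the reproducing kernel Hilbert space $\mathbb H$ of a centered continuous Gaussian process on a compact interval, then
$$\mathbb P(\sup|Z-h|\le1)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\mathbb P(\sup|Z|\le1)>0$$
(van der Vaart and van Zanten, 2008, Section 5). On $[0,\ell]$, the constant $1$ is the integral of our kernel against $\frac12(\delta_0+\delta_\ell+\lambda\,dx)$, so $\|1\|^2_{\mathbb H}=1+\lambda\ell/2$.

Take $h=u+1$. On the resulting event, $n^{-1-o(1)}\le V\le\xi=o(1/n)$. Each tilt has $O(n)$ factors. Hence the normalizing constants are at least $n^{-C}$, and that of $\mathbb P_*$ is at least $n^{-1-\lambda L-o(1)}$. All tilts are at most $1$, so under each law, at any given point,
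$$\mathbb E\big[1+|Z|;\,|Z|>Ku\big]\le n^{-3},\qquad \mathbb E|Z|\le(K+1)u. \tag{12}$$
Here $K$ is a constant, and for $\mathbb P_*$ we can take $K=K_L=\sqrt{\lambda L+5}$.

Also, $\xi(u/4)=n^{-1/16+o(1)}$. For laws of the last two kinds it follows that
$$m_s\ge n^{1/4}\quad\Longrightarrow\quad Z_s<u/4\text{ has negligible probability}, \tag{13}$$
because on that event the tilt is at most $\exp(-n^{1/8})$.

*Step 2: rounding.* We claim that, for $x\in C_s$,
$$\mathbb E_{B,R}V_x=(1+o(1))\,\bar{\mathbb E}_{B,R}V_s+O(n^{-3}). \tag{14}$$
Increments of $Z$ within a cell have variance at most $2\lambda/M$. So, outside an event of negligible prior probability, at each of $x,x_1,\dots,x_n$ we have $|Z|\le\log n$ and rounding changes $Z$ by at most $n^{-1/5}$. By (6), it then changes $V$ and $\xi$ by factors $1+O(n^{-1/5}\log n)$.

Let $U=\sum_{j\in R\setminus B}\xi(Z_{x_j})$, and let $\bar U$ be its rounded version. If $U\le(\log n)^2$, then $e^{-U}=(1+o(1))e^{-\bar U}$. Otherwise both exponentials are negligible. Thus $\mathbb E[w_{B,R}V_x]$ and $\mathbb Ew_{B,R}$ agree with their rounded versions up to a factor $1+o(1)$ and a negligible error. The normalizing constants are at least $n^{-C}$, so (14) follows.

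*Step 3: an upper bound.* For laws of the last two kinds, let $f_s=m_s\mathbb E[-\xi'(Z_s)]\ge0$. Gaussian integration by parts gives
$$\mathbb EZ_r=\sum_se^{-\lambda|r-s|/M}f_s+e^{-\lambda|r-s'|/M}\,\mathbb E\frac{v'(Z_{s'})}{v(Z_{s'})}, \tag{15}$$
where the last term appears only if the tilt has a factor $V_{s'}$.

For a rounded law, take $r=0$. The kernel is at least $e^{-\lambda}$, so (6) and (12) give $\sum_sf_s\le Cu$. By (5), $v(z)\le C|\xi'(z)|/u$ for $z\ge u/4$. Together with (13), this yields
$$\sum_{s:\,m_s\ge n^{1/4}}m_s\,\bar{\mathbb E}_{B,R}V_s\le C. \tag{16}$$

*Step 4: a lower bound.* Under $\mathbb P_*$, (12) and (13) give $\mathbb E_*Z_0\ge u/5$. Taking $r=\pm LM$ in (15) gives
$$\sum_{|s|>(L-1)M}f_s\le2e^\lambda(K_L+1)u.$$
These sites contribute at most $2e^{-\lambda(L-2)}(K_L+1)u$ to $\mathbb E_*Z_0$. Fix $L$ so that this is at most $u/10$. Then $\sum_{|s|\le(L-1)M}f_s\ge u/10$.

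By (6) and (12), $f_s\le Cm^*(u\,\mathbb E_*V_s+n^{-3})$. Since $Mm^*=O(n)$, some site $s_0$ with $|s_0|\le(L-1)M$ satisfies $\mathbb E_*V_{s_0}\ge c/n$.

We now use the FKG inequality: under a positive log-supermodular density on $\mathbb R^d$, bounded coordinatewise increasing functions are nonnegatively correlated (Karlin and Rinott, 1980). The vector $(Z_s)$ is a first-order autoregression with positive coefficient. Its density is therefore log-supermodular, and remains so after tilting by a product of functions of single coordinates.

Fix a rounded law and a site $0\le s<M$. Each $V_s$ is decreasing in $Z_s$, so dropping the factor $V_{s'}$ from the tilt cannot increase the mean of $V_s$. By stationarity, we may then translate $s$ to $s_0$, which keeps all sites of the tilt within $[-LM,LM]$. The law $\mathbb P_*$ arises from the translated law by a further tilt with an increasing function. Hence $\bar{\mathbb E}_{B,R}V_s\ge\mathbb E_*V_{s_0}$. By (14),
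$$\mathbb E_{B,R}V_x\ge c/n\qquad\text{for all }x\in[0,1). \tag{17}$$

*Step 5: proof of (4).* Condition on the order of the observations. Let $d=\lfloor\varepsilon n\rfloor$ with $\varepsilon\le1/8$. Let $D(x)$ be the expected sum of $V_x$ over all sticks up to and including the $d$th occupied one. Since $\mathbb Ew_{\emptyset,R}\le\alpha/(1+\alpha)$ for nonempty $R$, the expected number of these sticks is at most $(1+\alpha)d$.

Let $m'_s$ count the observations of $R_{d+1}$ in $C_s$. The rounded law of each of these sticks has $m_s\ge m_s'$. By Lemma A.1, (14) and (16),
$$\sum_{s:\,m_s'\ge n^{1/4}}m'_s\sup_{C_s}D\le C\varepsilon n,$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le1/16$, and let $\Gamma$ be the union of the cells on which $D\le1/2$. Then $\Gamma$ contains at least $n-d-Mn^{1/4}-n/8$ of the predictors. By our choice of the predictor sequence, $\int_\Gamma p\ge1/2$ for large $n$.

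For $x\in\Gamma$ and $i\le d$, the expected mass of $G_x$ left just before the $i$th occupied stick is at least $1-D(x)\ge1/2$. By independence and (17), the expected weight of that stick in $G_x$ is at least $c/n$. Since $p$ is bounded, $\int_\Gamma(x-a)^2p(x)\,dx\ge c$ for every $a$. Summing over $i\le d$ and averaging over the order proves (4).

*Step 6: inconsistency.* Let $\Psi(G)=\iint\cos(y-x)\,G_x(dy)\,p(x)\,dx$. This is a bounded weakly continuous functional of the joint law, with true value $e^{-\eta^2/2}$. Given the predictors, the expectation of its posterior mean is
$$\int\Big(e^{-\eta_0^2/2}W_0(x)\cos x+e^{-\eta^2/2}\sum_jW_j(x)\cos(x_j-x)\Big)p(x)\,dx.$$
We have $\eta\le\eta_0$, and $\cos t\le1-t^2/3$ for $|t|\le1$. By (4), the upper limit of this expression is a.s. at most $e^{-\eta^2/2}(1-c/3)$. Being bounded, the posterior mean of $\Psi$ therefore cannot converge in probability to the true value. ∎
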